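# The Communication Cost of Cross Validating Convex Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized linear model in dimension $d$ is trained on data spread over $m\le d$ machines. How many bits are needed to compute its $k$-fold cross validation score to accuracy $\varepsilon$, when each fold is a group of machines? We answer this up to logarithmic factors for worst-case data. We assume convex losses, fold errors in $[0,1]$, and a polylogarithmic condition number on a ball containing the solutions. Training then costs $\tilde O(md)$ bits. For $k\ge4$, $\varepsilon$ below a constant, and at least $100d$ points per machine, cross validation costs $\tilde\Theta(md\min\{k,\varepsilon^{-2}\})$ bits. Thus no protocol, with any number of rounds, substantially improves on sampling folds and retraining. The lower bound already holds for a squared hinge loss. Ridge regression behaves differently: at accuracy of order $k^{-1/2}$, it can be cross validated with $\tilde O(md)$ bits, while the squared hinge loss needs $\tilde\Omega(kmd)$.

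**Keywords:** distributed machine learning · cross validation · communication complexity

## 1 Introduction

A model must be evaluated as well as trained. The usual tool is $k$-fold cross validation, which repeats training $k$ times. On a cluster, every repetition must communicate. Known ways of reducing this cost are of two kinds.

*Structural* methods use a learner whose work can be shared between folds [11, 13]. Izbicki and Shelton [12] give such a method for their optimal weighted average (OWA), which merges locally trained models. They count it as an advantage over interactive algorithms, which compute the estimator on the pooled data. They observe that their technique does not extend to those algorithms, but leave open whether another technique could.

*Perturbative* methods keep the pooled estimator and linearize the effect of removing data [9, 17, 18]. Their guarantees require conditions under which that linearization is accurate.

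In this paper, we determine the worst-case communication cost of cross validating the pooled estimator. We work with the bounded, well conditioned convex problems of Definition 1, and prove two results.

(i) *In general there is no fast cross validation.* For a squared hinge loss with $4\le k\le m\le d$, at least $100d$ points per machine, and small $\varepsilon$, every protocol needs $\tilde\Omega(md\min\{k,\varepsilon^{-2}\})$ bits. Retraining on sampled folds matches this bound. The score is the average of a smooth loss, so the hardness does not come from breaking ties or from demanding many digits.

(ii) *Ridge regression is an exception.* An interactive procedure computes its score with $\tilde O\big(md(1+1/(k\varepsilon^2))\big)$ bits. It only calls the training routine on modified labels.

The accuracy $\varepsilon\asymp k^{-1/2}$ is the nominal standard error of an average of $k$ bounded scores. At that accuracy the two losses differ by the full factor $k$, up to logarithms.

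Section 2 defines the problem. Section 3 gives the upper bounds and Section 4 the lower bound. Section 5 discusses earlier work, and the appendix contains the proofs.

## 2 Problem Setting

Each of $m$ machines holds $n$ points $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$. Unlike [12], we do not assume that the points are i.i.d. The machines are divided into $k$ equal groups, called folds. The case $k=m$ is the one treated in [12].

The loss $\ell(y,\cdot)$ is nonnegative, convex and differentiable. Let $L_i(\mathbf w)$ be the average of $\ell(y,\mathbf x^{\mathsf T}\mathbf w)$ over fold $i$. For a known $\lambda>0$, define

$$\hat{\mathbf w}^{erm}=\arg\min_{\mathbf w\in\mathbb R^d}\sum_{j}L_j(\mathbf w)+\frac\lambda2\|\mathbf w\|^2,\qquad \hat{\mathbf w}_{-i}=\arg\min_{\mathbf w\in\mathbb R^d}\sum_{j\ne i}L_j(\mathbf w)+\frac\lambda2\|\mathbf w\|^2 .$$

The fold errors and the cross validation score are

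$$\mathrm{err}_i=L_i(\hat{\mathbf w}_{-i}),\qquad \mathrm{CV}=\frac1k\sum_{i=1}^k\mathrm{err}_i .$$

We single out the *squared loss* $\frac12(t-y)^2$ and the *squared hinge loss* $\frac12(t-y)_+^2$, where $t=\mathbf x^{\mathsf T}\mathbf w$. In the latter, the real label $y$ sets the position of the hinge.

**Definition 1.** Let $\mathcal W$ be the Euclidean unit ball and let $\kappa\ge2$. An instance is *$\kappa$-regular* if:

1. $1/\kappa\le\lambda\le\kappa$;
2. on $\mathcal W$, each $L_i$ is at most $\kappa$, and $\sum_iL_i$ has a $\kappa$-Lipschitz gradient;
3. $\hat{\mathbf w}^{erm}$ and all the $\hat{\mathbf w}_{-i}$ lie in $\mathcal W$, and every $\mathrm{err}_i\le1$.

We use the standard coordinator model. Each machine has a private link to a master. What a machine sends depends on its data, on shared randomness, and on the history of its link. Rounds and local computation are unlimited. The *cost* of a protocol is the maximum total number of bits on all links.

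**Definition 2.** A protocol is *$\varepsilon$-accurate* if, on every $\kappa$-regular instance, the master outputs $\mathrm{CV}\pm\varepsilon$ with probability at least $2/3$.

The notation $\tilde O$ hides factors polynomial in $\kappa$ and $\log(md/\varepsilon)$. Logarithms are natural, matrix norms are operator norms, and $C$ denotes an absolute constant that may change between uses.

## 3 Two Cross Validation Procedures

### 3.1 Warmup: Retraining

Gradient descent with rounded messages trains one model cheaply. Since the fold errors are bounded, a sample of folds estimates their mean.

**Theorem 1.** *On $\kappa$-regular instances, $\hat{\mathbf w}^{erm}$ can be computed to distance $\varepsilon$ with $\tilde O(md)$ bits. There is an $\varepsilon$-accurate protocol of cost $\tilde O(md\min\{k,\varepsilon^{-2}\})$.*

### 3.2 Fast Cross Validation for Ridge Regression

For the squared loss, write $L_i(\mathbf w)=\frac12\|A_i\mathbf w-\mathbf y_i\|^2$, and stack the blocks into $A$ and $\mathbf y$. Let

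$$P=A(A^{\mathsf T}A+\lambda I)^{-1}A^{\mathsf T}.$$

Multiplying a vector by $P$ means training with that vector as the labels and reading off the fitted values. The score depends on the diagonal blocks of $P$. Algorithm 1 applies all these blocks in a single training run, using random signs to cancel the off-diagonal blocks in expectation.

> **Algorithm 1.** Cross validation by sign flips, with depth $\Gamma$
>
> 1. Train once. Each machine stores its part of $r^{(0)}=\mathbf y-A\hat{\mathbf w}^{erm}$.
> 2. For $j=1,\dots,\Gamma$:
>    - Draw an independent uniform sign for each fold. Let $S_j$ multiply each block by its sign.
>    - Train once to compute $r^{(j)}=S_jPS_jr^{(j-1)}$.
> 3. The master collects the local inner products and outputs $\frac1{2k}\sum_{j=0}^{\Gamma}(j+1)\langle r^{(0)},r^{(j)}\rangle$.

**Theorem 2.** *For the squared loss, averaging independent runs of Algorithm 1 gives an $\varepsilon$-accurate protocol of cost*

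$$\tilde O\Big(md\Big(1+\frac1{k\varepsilon^2}\Big)\Big).$$

## 4 Analysis of Arbitrary Protocols

Our main result shows that Theorem 1 is tight up to logarithmic factors when $\kappa=\log^{15}d$.

**Theorem 3.** *There are constants $c,C>0$ such that the following holds. Let $d\ge C$, $4\le k\le m\le d$, $n\ge100d$, $\kappa\ge\log^{15}d$ and $0<\varepsilon\le c$. For the squared hinge loss, every $\varepsilon$-accurate protocol has cost at least*

$$\frac{c\,md\,\min\{k,\varepsilon^{-2}\}}{\log^3d}.$$

For $k=m$ and $\varepsilon=c/\sqrt m$, this is $\tilde\Omega(dm^2)$ bits. The cross validation procedure for OWA in [12] uses $O(dm^2)$ bits, the same order. In the rest of this section $d$ is sufficiently large.

### 4.1 The Main Idea: Folds Can Hide Unrelated Problems

Any two training sets in cross validation share $k-2$ folds. We show that they can nevertheless pose unrelated problems, each of dimension $p=\lfloor d/2\rfloor$.

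**Definition 3.** A *hinge problem of size $\Lambda\ge1$* is a triple $(A,b,h)$, where $A$ has $p$ columns and at most $2p$ rows, $\|A\|\le5$, $\|b\|\le5$ and $\|h\|\le\Lambda$. Its *value* is $h^{\mathsf T}u^*$, where

$$u^*=\arg\min_{u\in\mathbb R^p}\ \tfrac12\|u\|^2+\tfrac12\|(Au-b)_+\|^2 .$$

We require the value to lie in $[-3,3]$.

Let $T\le k/4$. For each $s\le T$, designate one machine in fold $s$ as *switch $s$*, and one in fold $T+s$ as *anchor $s$*. The machines in the folds after the first $2T$ are *workers*. There are at least $m/2$ workers.

**Lemma 4.** *Consider $T$ hinge problems of size $\Lambda$, with values $V_1,\dots,V_T$. Suppose switch $s$ holds $h_s$, and each row of $(A_s,b_s)$ is held by anchor $s$ or by a worker, with at most $n$ rows per worker. Using shared randomness and no communication, the machines can build a squared hinge instance with the following properties. With probability at least $1-d^{-4}$, it is $(C\Lambda^2\log^2d)$-regular and*

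$$\mathrm{CV}=c_*+\frac1{16k}\sum_{s=1}^T(V_s^2+e_s).$$

*Here $c_*$ is known, $e_s$ depends only on problem $s$, and $|e_s|\le C/\log d$.*

### 4.2 A Bit That Is Expensive to Learn

We now need hinge problems whose value requires about $d$ bits of communication with most workers. Set

$$d_0=\lfloor d/8\rfloor,\qquad D_0=\lfloor d/\log^2d\rfloor,\qquad q=\min\{\lfloor m/4\rfloor,\lfloor D_0/100\rfloor\},$$

$$J=\lfloor D_0/q\rfloor,\qquad D=qJ,\qquad K=\lfloor D/100\rfloor,\qquad c_0=e^{-14},\qquad \nu^2=\frac{32\log d}{c_0}.$$

Fix a matrix $U=[U_1\cdots U_q]\in\mathbb R^{K\times D}$, with $J$ columns per block, such that

$$\|U\|\le2,\qquad \sum_{j\in I}\|U_j^{\mathsf T}\alpha\|^2\ge\frac{\|\alpha\|^2}{16}\quad\text{for all }\alpha\in\mathbb R^K\text{ and }|I|\ge q/2. \tag{1}$$

A matrix with i.i.d. $N(0,1/D)$ entries satisfies (1) with positive probability. Indeed, by the Gaussian singular value bounds [7], each set $I$ fails with probability at most $e^{-0.045D}$. There are at most $2^{D/100}$ sets, and $\|U\|\le2$ with probability tending to one.

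**Definition 4.** A *hidden bit* for a team of $q$ workers is generated as follows. Draw independently:

- a uniform sign $\sigma$;
- a vector $v$ uniform in the unit ball of $\mathbb R^{d_0}$;
- standard Gaussian matrices $X_1,\dots,X_q\in\mathbb R^{J\times d_0}$, stacked into $X$;
- noise $\xi\sim N(0,d^{-2}I_D)$.

Put $z=Xv+\xi$. Draw conditionally independent signs $c_1,\dots,c_K$ with means $\sigma\cos(\nu(Uz)_l)$. Worker $j$ receives $X_j$. The master receives $v$ and $\mathbf c=(c_1,\dots,c_K)$.

We use two disjoint teams, with independent hidden bits $\sigma$ and $\sigma'$. A hinge problem can recover their sum.

**Lemma 5.** *Fix $\eta\in(0,1/10)$. The inputs of the two teams determine a triple $(A,b,h)$. Each worker in the teams computes $2J$ rows, and the master computes $h$ and the other rows. On an event of probability at least $1-d^{-5}$, the triple is a hinge problem of size $O_\eta(\log^6d)$. Its value $V$ satisfies*

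$$\mathbb E\Big[\Big(V-\frac{\sigma+\sigma'}2\Big)^2;\ \text{this event}\Big]\le16\eta^2 .$$

### 4.3 Bounding the Information

A short conversation leaves a worker's matrix with a density that is not too large. The next lemma shows that, for almost every $v$, such a worker still adds uncertainty to the phases $\nu(Uz)_l$.

**Lemma 6.** *Let $Y\in\mathbb R^{d_0}$ have density at most $e^{d_0+1}$ with respect to the standard Gaussian measure, and let $0<\omega^2\le d_0$. Then*

$$|\mathbb E\,e^{i\omega\langle Y,v\rangle}|\le e^{-c_0\omega^2}$$

*for all but an $e^{-3d_0}$ fraction of the vectors $v$ in the unit ball.*

These bounds multiply across workers. So the master learns almost nothing about $\sigma$ without a long conversation with half of the team. The last lemma shows that this cost is paid separately for independent copies, even if the master wants only one aggregate number.

**Lemma 7.** *Let $1\le t\le d$. Give each team $t$ independent hidden bits, $\sigma_1,\dots,\sigma_t$ and $\sigma'_1,\dots,\sigma'_t$. After any protocol of cost at most $10^{-5}qtd_0$, every estimate $\hat S$ made by the master satisfies*

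$$\mathbb E\Big(\hat S-\sum_{s=1}^t\sigma_s\sigma'_s\Big)^2\ge\frac t{32}.$$

Theorem 3 follows by placing these copies in the folds, with $t\asymp\min\{k,\varepsilon^{-2}\}$.

## 5 Other Approaches to Cross Validation and Lower Bounds

Izbicki [11] and Joulani et al. [13] accelerate cross validation for learners that can be merged or updated incrementally. The procedure of [12] applies this kind of structure to distributed learning. These works give upper bounds for particular families of learners. Theorem 3 applies to every protocol for the pooled estimator.

Giordano et al. [9] and Rahnama Rad and Maleki [18] approximate refitted models by local expansions. Nobel et al. [17] accelerate such approximations by randomized diagonal estimation, a technique going back to [10, 4]. Algorithm 1 uses the same random sign idea, at the level of folds. Drawing fresh signs at each step removes the bias from every term of the series, which gives error $O_\kappa(k^{-1/2})$ from one run on worst-case data.

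Communication lower bounds for *training* appear in [1, 20, 14, 8]. On our instances training costs $\tilde O(md)$ bits, so a bound on training cannot supply the factor $k$. Nachum et al. [16] study a different obstacle, the statistical error of the cross validation score as an estimate of risk.

Our proof borrows several ideas. Computing a feedforward network by minimizing an energy with weak feedback is as in Xie and Seung [22]. The periodic labels resemble those of Song et al. [19]. Lemma 6 rests on Beckner's inequality [3], and is related to the density bounds of Bobkov and Chistyakov [5]. The order of conditioning in Lemma 7 is that of Barak et al. [2]. Its outer problem is a form of gap Hamming [6], which Woodruff and Zhang [21] also composed with a problem involving many machines.

## 6 Conclusion

For regular convex linear models in the range of Theorem 3, retraining on sampled folds is communication optimal in the worst case, up to logarithms. Ridge regression admits a much cheaper procedure.

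The lower bound uses data that are not i.i.d., and an objective whose good conditioning is guaranteed only on a ball containing the solutions. We do not know whether either feature can be removed. We also do not claim that Theorem 2 is optimal.

## Appendix: Proofs

### Proof of Theorem 1

Each machine's share of $\sum_iL_i$ is convex. Hence any sum of shares has a $\kappa$-Lipschitz gradient on $\mathcal W$. Each share, and each $L_i$, takes values in $[0,\kappa]$ there, so its gradient has norm at most $2\kappa$.

Projected gradient descent on $\mathcal W$, for the full objective or with a fold removed, therefore contracts by a factor $1-\Omega(\kappa^{-2})$ per step. Rounding each transmitted coordinate to $O(\log(\kappa md/\varepsilon))$ bits, we reach distance $\varepsilon/(8\kappa)$ from the solution in $O(\kappa^2\log(\kappa/\varepsilon))$ steps. This costs $\tilde O(md)$ bits, and the held-out machines can then report $\mathrm{err}_i$ to within $\varepsilon/2$.

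Do this for all folds, or for $O(\varepsilon^{-2})$ random folds if that is fewer. In the second case Chebyshev's inequality finishes the proof. ∎

### Proof of Theorem 2

Write $r=r^{(0)}$, and let $\bar P$ be the block diagonal part of $P$. Since $\|A^{\mathsf T}A\|\le\kappa$ and $\lambda\ge1/\kappa$, both matrices lie between $0$ and $\theta I$, where $\theta=\kappa^2/(1+\kappa^2)$.

Let $g_i=\mathbf y_i-A_i\hat{\mathbf w}_{-i}$. If the labels $\mathbf y_i$ are replaced by $A_i\hat{\mathbf w}_{-i}$, the pooled solution becomes $\hat{\mathbf w}_{-i}$. This gives the classical identity $g_i=r_i+P_{ii}g_i$. Consequently $\|r_i\|\le\|g_i\|\le\sqrt2$, and

$$\mathrm{CV}=\frac1{2k}\|(I-\bar P)^{-1}r\|^2=\frac1{2k}\sum_{j\ge0}(j+1)\,r^{\mathsf T}\bar P^jr .$$

Because $\mathbb E\,S_jPS_j=\bar P$, Algorithm 1 is unbiased for the truncated series. A depth $\Gamma=O(\kappa^2\log(\kappa/\varepsilon))$ makes the tail at most $\varepsilon/4$.

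For fixed vectors $u,u'$ and one sign matrix $S$,

$$\mathbb E\big(u^{\mathsf T}(SPS-\bar P)u'\big)^2\le2\sum_{i\ne j}(u_i^{\mathsf T}P_{ij}u'_j)^2\le2\max_i\|u_i\|^2\,\|u'\|^2. \tag{2}$$

The last step uses $\sum_i\|P_{ij}u'_j\|^2\le\|u'_j\|^2$. Now telescope:

$$\langle r,r^{(j)}\rangle-r^{\mathsf T}\bar P^jr=\sum_{l=1}^j(\bar P^{j-l}r)^{\mathsf T}(S_lPS_l-\bar P)\,r^{(l-1)}.$$

Each block of $\bar P^{j-l}r$ has norm at most $\sqrt2\,\theta^{j-l}$. The vector $r^{(l-1)}$ is independent of $S_l$ and has norm at most $\sqrt{2k}\,\theta^{l-1}$. By (2), each summand has $L^2$ norm at most $\sqrt{8k}\,\theta^{j-1}$. The standard deviation of the output is thus at most

$$\sqrt{2/k}\,\sum_{j\ge1}j(j+1)\theta^{j-1}=O(\kappa^6/\sqrt k).$$

So $O(1+\kappa^{12}/(k\varepsilon^2))$ runs suffice.

Each product with $P$ is computed to inverse polynomial precision by gradient descent, using $\tilde O(md)$ bits. The maps $S_jPS_j$ are contractions, so these errors accumulate at most linearly. ∎

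### Proof of Lemma 4

*Construction.* The parameter is $\mathbf w=(u,a)\in\mathbb R^p\times\mathbb R^T$, padded to dimension $d$. We first use the regularizer $\frac12\|\mathbf w\|^2$, and rescale at the end. Put

$$M=\Lambda^2\log^2d,\qquad \mu=1+1/M,\qquad \tau=C_1\sqrt{\log d/p},$$

where $C_1$ is a large constant. Draw shared independent Haar orthogonal matrices $Q_1,\dots,Q_T$.

Append to problem $s$ two *readout rows* $\pm h_s^{\mathsf T}/\Lambda$ with threshold $0$, held by switch $s$. For each row $(A_r,b_r)$ of problem $s$, let $\tau_r=\tau+2|b_r|$. The holder of the row creates the loss term

$$\tfrac12\big(A_rQ_su-b_r+\tau_r(a_s-1)\big)_+^2. \tag{3}$$

The term has weight $M\Lambda^2$ for a readout row, and weight $1$ otherwise. Within each problem, $\sum_r\tau_r^2=O(\log d)$.

Switch $s$ also holds $\frac M2(\mu+a_s)_+^2$, and anchor $s$ holds $\frac M2(\mu-a_s)_+^2$. The derivatives of these two terms cancel at $a_s=0$.

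Note that the term (3) and its gradient vanish whenever

$$a_s\le0\quad\text{and}\quad|A_rQ_su|\le\tau. \tag{4}$$

*The solutions.* All objectives are strongly convex, so it suffices to exhibit stationary points.

With all the data, or with a fold of workers removed, $\mathbf w=0$ is stationary by (4). Worker folds have error $0$. With the fold of anchor $s$ removed, the solution has $a_s=-1$ and all other coordinates zero. The error of that fold is $\frac M2(1+\mu)^2$.

Now remove the fold of switch $s$. Consider first the reduced objective

$$\tfrac12a_s^2+\tfrac M2(\mu-a_s)_+^2+\tfrac12\|\tilde u\|^2+\tfrac12\sum_r\big(A_r\tilde u-b_r+\tau_r(a_s-1)\big)_+^2,$$

where $r$ ranges over the original rows of problem $s$. Let $R_r\ge0$ be the positive parts at its minimizer $(\tilde u,a_s)$. Stationarity gives

$$a_s-M(\mu-a_s)_++\sum_r\tau_rR_r=0.$$

This forces $a_s=1-\delta$ with $\delta\ge0$, and $(M+1)\delta=\sum_r\tau_rR_r$. Comparison with $\tilde u=0$ gives $\|\tilde u\|^2+\|R\|^2\le\|b_s\|^2\le25$. Hence $\delta=O(\sqrt{\log d}/M)$.

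The thresholds have moved by a vector of norm $O(\log d/M)$. By strong convexity, $\|\tilde u-u_s^*\|=O(\log d/M)$.

Set $u=Q_s^{\mathsf T}\tilde u$, and set the other coordinates of $a$ to zero. For $s'\ne s$, the vector $Q_{s'}u$ is uniform on a sphere of radius at most $5$. By concentration on the sphere and a union bound, (4) holds for every row of every problem $s'\ne s$, and for every $s$, except with probability $d^{-5}$. On this event the point is stationary for the whole objective with fold $s$ removed. Evaluating the three terms of switch $s$ gives the fold error

$$\tfrac M2(1+\mu)^2+\tfrac M2V_s^2+O(\Lambda^2\log d)=\tfrac M2\big[(1+\mu)^2+V_s^2+e_s\big].$$

Here $|e_s|\le C/\log d$. The reduced objective does not involve the rotations, so $e_s$ depends only on problem $s$. All the solutions have norm at most $6$.

*Smoothness.* We claim that, except with probability $d^{-5}$, every matrix formed from at most $p$ of the rows $A_rQ_s$ has squared norm at most $C\log d$.

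For $\vartheta$ uniform on the unit sphere of $\mathbb R^p$ and a projection $E$, Jensen's inequality against a standard Gaussian vector gives

$$\mathbb E\exp(p\|E\vartheta\|^2/4)\le2^{\operatorname{rank}(E)/2}.$$

Fix a set of at most $p$ rows and a unit vector $u$. The squared norm of the image of $u$ is at most $C\sum_s\|E_sQ_su\|^2$, where the $E_s$ are projections of total rank at most $p$. This sum exceeds $x$ with probability at most $2^{p/2}e^{-px/4}$. A union bound over $d^{O(p)}$ sets of rows and a $\frac12$-net of size $5^p$ proves the claim.

Now let $\|\mathbf w\|\le6$, and call a term (3) *active* if it is positive. At most $144$ problems have $a_s\ge\frac12$, and the $u$-parts of their rows have total norm $O(1)$. Every other active row has $A_rQ_su\ge\tau/2$. If $C_1$ is large, the claim shows that there are fewer than $p$ such rows. Their $u$-parts therefore have squared norm $O(\log d)$. The $a$-parts of all rows have squared norm $O(\log d)$, because different problems use different coordinates.

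The total loss is continuously differentiable and piecewise quadratic. Its gradient is thus $O(M\Lambda^2\log d)$-Lipschitz on the ball. At the origin, each fold's loss and gradient are $O(M)$. Hence each fold's loss is $O(M\Lambda^2\log d)$ on the ball.

*Rescaling.* Divide the objective by $8M$, and rescale $\mathbf w$ so that the ball has radius $1$. Then $\lambda=9/(2M)$ and all fold errors are at most $1$. So the instance is $(C\Lambda^2\log^2d)$-regular. Each weighted term is the squared hinge loss of one suitably scaled data point, and unused places are filled with $(\mathbf 0,0)$. Averaging the fold errors gives the formula, with $c_*=T(1+\mu)^2/(8k)$. ∎

### Proof of Lemma 5

Constants in this proof may depend on $\eta$. For one team define

$$\Phi=\frac1K\sum_lc_l\cos\big(\nu(UXv)_l\big).$$

*The statistic $\Phi$ reveals $\sigma$.* Replacing $Xv$ by $z$ changes $\Phi$ by $O(\nu/d)$ in $L^2$. After this replacement, its variance given $(z,\sigma)$ is at most $1/K$, and its conditional mean is

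$$\frac\sigma2+\frac\sigma{2K}\sum_l\cos\big(2\nu(Uz)_l\big).$$

Given $v$, the vector $z$ is centered Gaussian with covariance at least $\|v\|^2I$. If $\|v\|\ge\frac12$, then (1) shows that the product of two distinct cosines in this sum has mean at most $e^{-\nu^2/16}$. Since $\Pr[\|v\|<\frac12]=2^{-d_0}$, we get $\mathbb E(\Phi-\sigma/2)^2=o(1)$.

*A hinge problem computes $\Phi$.* Put $\bar X=X/\sqrt{d_0}$. The event in the lemma is that, for both teams,

$$\|\bar X\|\le3\quad\text{and}\quad\|UXv\|_\infty\le20\sqrt{\log d}.$$

Gaussian tail bounds give the stated probability.

Interpolate $\cos(\nu x)$ linearly with mesh $\eta/\nu$, starting at one of its zeros just below $-20\sqrt{\log d}$. This gives $G=O(\log d)$ knots $\theta_g=O(\sqrt{\log d})$ and coefficients $|\beta_g|\le2\nu$ with

$$\Big|\sum_g\beta_g(x-\theta_g)_+-\cos\nu x\Big|\le\eta\quad\text{for }|x|\le20\sqrt{\log d}.$$

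Let $\rho=\log^{-2}d$. For $w=(w^0,w^1,w^2)\in\mathbb R^{d_0}\times\mathbb R^D\times\mathbb R^{K\times G}$, minimize

$$\tfrac12\|w\|^2+\tfrac12\|w^0-2v\|^2+\tfrac12\|w^1-2\rho\bar Xw^0\|^2+\tfrac12\sum_{l,g}\Big(2\rho(Uw^1)_l-\frac{2\rho^2\theta_g}{\sqrt{d_0}}-w^2_{lg}\Big)_+^2.$$

Each ordinary square is a sum of two squared hinges. Worker $j$ holds the $2J$ rows involving $X_j$. Placing the two teams on disjoint coordinates gives at most $p$ variables and $2p$ rows, with $\|A\|\le5$ and $\|b\|\le5$.

Write $w^i=\rho^iu^i$ for $i=0,1,2$. The stationarity equations are

$$u^0=v+\rho^2\bar X^{\mathsf T}(u^1-2\bar Xu^0),\qquad u^1=\bar Xu^0-\rho^2U^{\mathsf T}\sum_gu^2_{\cdot g},\qquad u^2_{lg}=\Big((Uu^1)_l-\frac{\theta_g}{\sqrt{d_0}}\Big)_+.$$

Let $\bar u$ solve these equations with $\rho=0$. Then $\|\bar u\|=O(1)$, and

$$\bar u^2_{lg}=\big((UXv)_l-\theta_g\big)_+\big/\sqrt{d_0}.$$

Subtracting the equations in order gives $\|u-\bar u\|\le CG\rho^2(1+\|u-\bar u\|)$. Hence $\|u-\bar u\|=O(\log^{-3}d)$.

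The linear form $\frac{\sqrt{d_0}}K\sum_{l,g}c_l\beta_gu^2_{lg}$ has norm $O(\log^2d)$ in $u$, and therefore $O(\log^6d)$ in $w$. At $\bar u$ it is within $\eta$ of $\Phi$. At the minimizer it is within $\eta+o(1)$.

Let $h$ be the sum of the two teams' forms. Then $|V-\Phi-\Phi'|\le3\eta$. This gives $|V|\le3$ and, with the first part, the stated bound. ∎

### Proof of Lemma 6

Let $f$ be the Lebesgue density of $Y$, so that $\|f\|_\infty\le e^{2d_0}(2\pi)^{-d_0/2}$. Put $\hat f(x)=\int f(y)e^{-2\pi i\langle x,y\rangle}dy$. For $r\ge2$ and $r'=r/(r-1)$, Beckner's inequality [3] states that

$$\|\hat f\|_r\le\big(r'^{\,1/r'}/r^{1/r}\big)^{d_0/2}\|f\|_{r'}.$$

We have $\|f\|_{r'}^r\le\|f\|_\infty$ and $r'^{\,r-1}\le e$. So the characteristic function $\varphi$ of $Y$ satisfies

$$\int|\varphi|^r\le(2\pi)^{d_0}(e/r)^{d_0/2}\|f\|_\infty\le e^{2d_0}(2\pi e/r)^{d_0/2}.$$

Take $r=d_0/(c_0\omega^2)\ge2$. By Markov's inequality, the set where $|\varphi|>e^{-c_0\omega^2}$ has volume at most

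$$e^{3d_0}(2\pi ec_0\omega^2/d_0)^{d_0/2}.$$

The ball of radius $\omega$ contains a cube of volume $(4\omega^2/d_0)^{d_0/2}$. The ratio of these volumes is $e^{3d_0}(\pi ec_0/2)^{d_0/2}\le e^{-3d_0}$. ∎

### Proof of Lemma 7

By fixing the randomness, assume the protocol is deterministic, with cost $B\le10^{-5}qtd_0$. Let $\pi_j$ be the transcript of link $j$. Its entropy satisfies $H(\pi_j)\le2\,\mathbb E|\pi_j|+1$. Let $\mathcal V$ be the master's view, consisting of its input and all transcripts.

The inputs that produce given transcripts form a product set. The factor for worker $j$ is a set $F_j(\pi_j)$ that depends only on its own link.

Steps 1–3 concern the first team. A subscript $s$ denotes copy $s$, and $X_j=(X_{j1},\dots,X_{jt})$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{J\times d_0}$.

*Step 1: most matrices remain spread out.* Let $\mathcal R=(v_s,z_s,\sigma_s,\mathbf c_s)_{s\le t}$. Given $\mathcal R$, the $X_{js}$ are independent. By Bayes' rule, the density $\psi_{js}(x)$ of $X_{js}$ with respect to $\gamma$ is the ratio of the densities of $N(xv_s,d^{-2}I)$ and $N(0,(\|v_s\|^2+d^{-2})I)$ at $z_{js}$. It depends only on $(v_s,z_{js})$, and

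$$\mathbb E\log\sup_x\psi_{js}(x)\le\tfrac J2\big(1+\log(1+d^2)\big). \tag{5}$$

Fix $j$. For $1\le s\le t+1$, compute

$$f_{js}=\Pr\big[X_j\in F_j(\pi)\ \big|\ \mathcal R,X_{js},\dots,X_{jt}\big]$$

for each fixed $\pi$, and then substitute $\pi=\pi_j$. Write $f_{js}(x)$ when $X_{js}$ is replaced by $x$. This function of $x$ is determined by

$$(\pi_j,\ X_{j,>s},\ v_{<s},\ z_{j,<s}). \tag{6}$$

We have $f_{j1}=1$ and $f_{j,s+1}=\int f_{js}(x)\psi_{js}(x)\,d\gamma(x)$. Also, $f_{js}$ is at least the conditional probability of the realized $\pi_j$. Therefore $\mathbb E\log(1/f_{js})\le H(\pi_j)$.

Define the level and its level set by

$$\Delta_{js}=\lfloor\log(1/f_{js})\rfloor,\qquad E_{js}=\{x:\lfloor\log(1/f_{js}(x))\rfloor=\Delta_{js}\}.$$

The level is a nonnegative integer with mean at most $2B+1\le d^3$. Hence $H(\Delta_{js})\le C\log d$.

Given $(\mathcal R,\mathcal V,X_{j,>s})$, the matrix $X_{js}$ has density $f_{js}(x)\psi_{js}(x)/f_{j,s+1}$ with respect to $\gamma$. The conditional probability of the realized level is therefore at most

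$$e\,\frac{f_{js}}{f_{j,s+1}}\,\sup_x\psi_{js}(x)\;\gamma(E_{js}).$$

Take logarithms and expectations, and sum over $s$. The ratios telescope, and (5) gives

$$\sum_s\mathbb E\log\frac1{\gamma(E_{js})}\le H(\pi_j)+CtJ\log d. \tag{7}$$

Let $\mu_{js}$ be the probability measure proportional to $f_{js}(x)\mathbf 1_{E_{js}}(x)\,d\gamma(x)$. Its density with respect to $\gamma$ is at most $e/\gamma(E_{js})$.

*Step 2: most vectors $v_s$ are typical.* If $\gamma(E_{js})\ge e^{-d_0}$, let $\mathcal B_{js}$ be the set of $v$ in the unit ball for which some $\alpha\in\{0,\pm1\}^K$ violates

$$\Big|\int e^{i\nu\,\alpha^{\mathsf T}U_jxv}\,d\mu_{js}(x)\Big|\le\exp\big(-c_0\nu^2\|U_j^{\mathsf T}\alpha\|^2\big). \tag{8}$$

Otherwise let $\mathcal B_{js}$ be empty.

When $U_j^{\mathsf T}\alpha=0$, (8) is trivial. For other $\alpha$, apply Lemma 6 to $Y=x^{\mathsf T}U_j^{\mathsf T}\alpha/\|U_j^{\mathsf T}\alpha\|$ and $\omega=\nu\|U_j^{\mathsf T}\alpha\|$. This is allowed because $\omega^2\le4\nu^2K\le d_0$. So $\mathcal B_{js}$ has relative volume at most $3^Ke^{-3d_0}\le e^{-d_0}$.

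The set $\mathcal B_{js}$ is determined by (6) and $\Delta_{js}$. Let $\xi_j$ be the noise in block $j$ of all copies. Then (6) is a function of $(\pi_j,X_j,\xi_j,v_{<s})$, and $v_s$ is independent of $(X_j,\xi_j,v_{<s})$. The data processing inequality for the event $v_s\in\mathcal B_{js}$ gives

$$d_0\Pr[v_s\in\mathcal B_{js}]\le I(v_s;\pi_j\mid X_j,\xi_j,v_{<s})+H(\Delta_{js})+\log2 .$$

By the chain rule, the information terms sum over $s$ to at most $H(\pi_j)$.

Call $(j,s)$ *open* if $\gamma(E_{js})<e^{-d_0}$ or $v_s\in\mathcal B_{js}$. Combining the last bound with (7) and Markov's inequality,

$$\sum_{j,s}\Pr[(j,s)\text{ open}]\le\frac{4B+2q+CqtJ\log d}{d_0}\le5\cdot10^{-5}\,qt, \tag{9}$$

since $J\log d=o(d_0)$.

*Step 3: most bits remain hidden.* Let $\mathcal G_s$ consist of $\mathcal V$, $\sigma_{<s}$, $z_{<s}$, and $(X_{j,>s},\Delta_{js})$ for all $j\le q$. It determines each $\mu_{js}$ and which pairs $(j,s)$ are open.

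Condition on $\mathcal G_s$. Integrating out the matrices of earlier copies factors across workers and produces the functions $f_{js}(x)$. The levels contribute the indicators of $E_{js}$. The other variables of other copies, and the other team, contribute constants. Hence the conditional law of $\sigma_s$ is proportional to

$$Z(\sigma)=\mathbb E\prod_{l=1}^K\Big(1+\sigma c_{sl}\cos\big(\nu(U(Xv_s+\xi))_l\big)\Big).$$

In this expectation the blocks of $X$ are independent with laws $\mu_{js}$, and $\xi$ is fresh noise.

Expand the cosines into exponentials. The term indexed by $\alpha\in\{0,\pm1\}^K$ has a coefficient of modulus $2^{-\|\alpha\|^2}$, and its expectation factors across workers. Suppose that at most half of the workers are open for $s$. Then (8) and (1) bound the modulus of this expectation by

$$\exp(-c_0\nu^2\|\alpha\|^2/16)=d^{-2\|\alpha\|^2}.$$

Thus, for both signs,

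$$|Z(\sigma)-1|\le(1+d^{-2})^K-1\le2/d .$$

By (9), the expected number of copies with more than half of the workers open is at most $10^{-4}t$. Writing $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_t)$, we conclude that

$$I(\boldsymbol\sigma;\mathcal V)\le\sum_s\big(\log2-H(\sigma_s\mid\mathcal G_s)\big)\le10^{-4}t. \tag{10}$$

The same bound holds for $\boldsymbol\sigma'$.

*Step 4: the inner product remains uncertain.* Condition on $\mathcal V$. By the product structure, $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ are independent. If $\Sigma,\Sigma'$ are their conditional covariances, then

$$\operatorname{Var}(\langle\boldsymbol\sigma,\boldsymbol\sigma'\rangle\mid\mathcal V)\ge\operatorname{tr}(\Sigma\Sigma').$$

Let $\mathrm{KL}$ be the divergence of the conditional law of $\boldsymbol\sigma$ from the uniform law. Marton's inequality [15] gives a coupling with a uniform sign vector $\boldsymbol\chi$ whose expected Hamming distance is at most $\sqrt{t\,\mathrm{KL}/2}$.

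Let $N$ be the number of eigenvalues of $\Sigma$ below $1/4$. Project both vectors onto the corresponding eigenspace and compare their standard deviations:

$$\sqrt N\le\tfrac12\sqrt N+\big(\mathbb E\|\boldsymbol\sigma-\boldsymbol\chi\|^2\big)^{1/2}.$$

So $N\le16\sqrt{t\,\mathrm{KL}/2}$. By (10) and Jensen's inequality, $\mathbb EN\le t/4$. The same holds for the corresponding number $N'$.

Each of $\Sigma,\Sigma'$ dominates one quarter of the projection onto its remaining eigenspace. These two spaces intersect in dimension at least $t-N-N'$. Therefore

$$\mathbb E\operatorname{tr}(\Sigma\Sigma')\ge\frac{\mathbb E(t-N-N')}{16}\ge\frac t{32}.\qquad∎$$

### Proof of Theorem 3

Suppose an $\varepsilon$-accurate protocol has cost $B$, where $\varepsilon\le1/25600$. Taking the median of $O(\log d)$ runs reduces its failure probability to $d^{-4}$. Put

$$t=\big\lfloor\min\{k/4,\ (25600\,\varepsilon)^{-2}\}\big\rfloor\ge1,\qquad T=t\lfloor k/(4t)\rfloor\in[k/8,\,k/4].$$

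Take the inputs of Lemma 7. Lemma 5, with a small absolute constant $\eta$, turns them into $t$ hinge problems of size $\Lambda=O(\log^6d)$. Repeat each problem $T/t$ times and apply Lemma 4. The master simulates the switches and anchors at no cost.

Each worker holds at most $2JT\le100d$ rows. Indeed, either $q=\lfloor m/4\rfloor\ge T$ and $2JT\le2D_0$, or else $J\le200$ and $T\le d/4$. With probability at least $1-2d^{-4}$, the conclusions of both lemmas hold. The instance is then $O(\log^{14}d)$-regular, and so $\kappa$-regular.

For copy $s$, define $\zeta_s=2(V_s^2+e_s)-1$ on the event of Lemma 5, and $\zeta_s=\sigma_s\sigma'_s$ off that event. The variables $\zeta_s-\sigma_s\sigma'_s$ are i.i.d. and bounded by a constant. Since

$$2\Big(\frac{\sigma+\sigma'}2\Big)^2-1=\sigma\sigma',$$

their $L^2$ norm is at most $C\eta+o(1)$, which is below $1/50$ for small $\eta$. Let $\bar\zeta$ be their mean, a known number. By independence,

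$$\Big\|\sum_s\zeta_s-t\bar\zeta-\sum_s\sigma_s\sigma'_s\Big\|_{L^2}\le\frac{\sqrt t}{50}. \tag{11}$$

When the conclusions of both lemmas hold, $\mathrm{CV}$ equals a known constant plus $\frac T{32kt}\sum_s\zeta_s$. So, except with probability $3d^{-4}$, the protocol determines $\sum_s\zeta_s$ to within

$$256\,t\varepsilon\le\sqrt t/100.$$

Clip this estimate to $[-Ct,Ct]$. Its $L^2$ error is then at most $\sqrt t/50$.

Together with (11), this gives an estimate of $\sum_s\sigma_s\sigma'_s$ with mean squared error at most $t/625<t/32$. Lemma 7 therefore forces

$$CB\log d\ge10^{-5}qtd_0 .$$

Finally, $m\le d$ gives $q=\Omega(m/\log^2d)$, while $t=\Omega(\min\{k,\varepsilon^{-2}\})$ and $d_0=\Omega(d)$. ∎
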